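# A CANCELLATION-FREE PROOF FOR FRIEZE'S ALGEBRAIC ASSIGNMENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

A short proof is given that Frieze's algorithm solves the algebraic assignment problem in $O(n^3)$ operations. The costs may lie in any totally ordered commutative monoid in which a smaller element can be subtracted from a larger one. Neither the weak cancellation axiom nor a decomposition of the monoid is used.

## 1. Introduction

Burkard, Hahn and Zimmermann [1] treated sum, bottleneck and other assignment problems together by taking the costs from an ordered semigroup. Their method needs $O(n^4)$ operations. The bound was lowered to $O(n^3)$ by Burkard and Zimmermann [2], using shortest paths, and by Frieze [5], who adapted the method of Dinic and Kronrod [4].

Both cubic methods compare costs only after an extra term has been added to them. In [2] this term is a constant belonging to a "weakly admissible" transformation, and in [5] it is a sum of dual variables. The difficulty is to remove it, since cancellation may fail in a semigroup. Frieze assumes a weak cancellation axiom and derives from it a decomposition of the semigroup into ordered classes, which he attributes to Lugowski [7]. He then proves a cancellation lemma in terms of these classes, and shows that the dual variables to be cancelled never pass the class of the optimum.

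We prove Frieze's theorem, for the same algorithm, without the axiom or any of these three steps. They are replaced by one identity, (5) below, in which the cost of a permutation stands alone on one side, so that there is nothing to cancel. The key observation is that a slack need not be unique, but becomes unique when the current lower bound is added to it.

The counting step behind (5) comes from Kuhn's Hungarian method [6], and for semigroups from the admissible transformations of [1]. Cooper and Schiex [3] also move costs without cancellation, in the setting of soft constraints, and use the freedom to alter a cost when other terms absorb the change. The invariants in Section 4 are those of [5]; we prove them again so that the paper is self-contained.

## 2. The problem

The costs belong to a set $S$ with an operation $+$ and a relation $\leq$ such that

(1a) $\leq$ is a total order;

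(1b) $+$ is associative and commutative;

(1c) $+$ has an identity $e$;

(1d) $a \leq a+b$ whenever $b \geq e$;

(1e) if $a<b$, then $a+x=b$ for some $x \geq e$.

We write $b-a$ for such an $x$, chosen arbitrarily if there are several, and put $a-a=e$. An addition, subtraction or comparison in $S$ counts as one operation. Addition preserves order, because

(2) $\quad a\leq b$ implies $y+a \leq y+a+(b-a)=y+b$.

**Definition** (algebraic assignment problem). Given $c_{ij}\in S$ for $i,j\in N=\{1,\dots,n\}$, find a permutation $\varphi$ of $N$ for which
$$c(\varphi)=\sum_{i\in N}c_{i\varphi(i)}$$
is least.

The reals under addition give the classical problem, and $\mathbb R\cup\{-\infty\}$ under $\max$ gives the bottleneck problem. Costs less than $e$ are allowed.

The further axiom in [5], weak cancellation, says that $a+x=b+x$ only if $a=b$ or $a+x=x$. We do not assume it. For example, $\{0,1,2\}$ with addition truncated at $2$ satisfies (1), but violates weak cancellation at $a=x=1$, $b=2$.

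## 3. The algorithm

We first give a condition for optimality. It involves dual variables $u_i,v_j,w_j\in S$ and a bound $z\in S$, whose initial values are

(3) $\quad u_i=w_j=e,\qquad v_j=\min_{i\in N} c_{ij},\qquad z=v_1+\dots+v_n$.

The pair $(i,j)$ is *tight* if $u_i+v_j=c_{ij}+w_j$. Suppose that a set $I$ of rows, a set $J$ of columns and an element $\delta\geq e$ satisfy

(4a) $\quad |I|=|J|+1$;

(4b) $\quad u_i+v_j+\delta\leq c_{ij}+w_j$ for $i\in I$, $j\notin J$.

The corresponding *shift* adds $\delta$ to $u_i$ for $i\in I$, to $w_j$ for $j\in J$, and to $z$.

**Theorem 1.** *Let $S$ satisfy (1). After any finite sequence of shifts starting from (3):*

(a) *$u_i+v_j\leq c_{ij}+w_j$ for all $i,j\in N$;*

(b) *$c(\varphi)\geq z$ for every permutation $\varphi$, with equality if all the pairs $(i,\varphi(i))$ are tight.*

**Proof.** Fix $\varphi$ and number the columns so that $\varphi$ is the identity. Call $s$ a *slack* for $i$ if
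$$s\geq e\quad\text{and}\quad u_i+v_i+s=c_{ii}+w_i .$$

At any stage, $z$ is the sum of all the $v_j$ and all the $\delta$'s used so far, while $u_i$ is the sum of some of these $\delta$'s. Hence $z=y_i+u_i+v_i$, where $y_i$ is the sum of the remaining terms. Every slack $s$ for $i$ therefore gives the same value
$$z+s=y_i+c_{ii}+w_i .$$
Changing one slack at a time, we see that *$z+s_1+\dots+s_n$ does not depend on which slack $s_i$ is chosen for each $i$.*

We show by induction that slacks exist and that

(5) $\quad c(\varphi)=z+s_1+\dots+s_n$.

Initially, take $s_i=c_{ii}-v_i$. Now suppose that (5) holds before a shift. For $i\in I\setminus J$, condition (4b) lets us choose the slack in the form
$$s_i=\delta+t_i,\qquad t_i=(c_{ii}+w_i)-(u_i+v_i+\delta).$$
Put $t_i=\delta+s_i$ for $i\in J\setminus I$, and $t_i=s_i$ for $i$ in both sets or in neither. In each case $t_i$ is a slack for $i$ after the shift. In passing from the $s_i$ to the $t_i$ we have dropped $|I\setminus J|$ terms $\delta$ and inserted $|J\setminus I|$, which by (4a) is one fewer. Regrouping the terms gives
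$$z+s_1+\dots+s_n=(z+\delta)+t_1+\dots+t_n ,$$
so (5) holds after the shift.

By (5) and (1d), $c(\varphi)\geq z$. If the pairs of $\varphi$ are tight, we may take every $s_i=e$, and then $c(\varphi)=z$. This proves (b). Every pair belongs to some permutation and so has a slack, which gives (a) by (1d). ∎

It is therefore enough to make shifts until some permutation consists of tight pairs. The algorithm of [5], restated below, does this. It has no need to compute $z$. A *matching* $M$ is a set of pairs no two of which share a row or a column, and $p(j)$ denotes the row matched to column $j$.

*Step 1.* Give $u,v,w$ the values (3), and let $M$ be a matching of tight pairs. (In [5], $M$ is chosen greedily from the column minima. The empty matching will also do.)

*Step 2.* If every row is matched, output $M$ and stop. Otherwise choose an unmatched row $r$ and put
$$I:=\{r\},\qquad J:=\emptyset,\qquad m_j:=c_{rj}+w_j,\quad q(j):=r\quad(j\in N).$$

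*Step 3.* Put $d_j:=m_j-v_j$ for $j\notin J$. Choose $k\notin J$ with $d_k$ least, and put $\delta:=d_k$.

*Step 4.* Add $\delta$ to $u_i$ for $i\in I$ and to $w_j$ for $j\in J$. If column $k$ is unmatched, go to Step 6.

*Step 5.* Put $l:=p(k)$. For each $j\notin J\cup\{k\}$ put
$$m_j':=v_j+(d_j-\delta),\qquad m_j'':=v_j+\bigl((c_{lj}+w_j)-(u_l+v_j)\bigr),\qquad m_j:=\min(m_j',m_j''),$$
and put $q(j):=l$ if $m_j''<m_j'$. Add $l$ to $I$ and $k$ to $J$, and return to Step 3.

*Step 6.* Starting at column $k$, pass alternately from a column $j$ to the row $q(j)$, and from a row to its column in $M$, until row $r$ is reached. Replace the pairs of $M$ on this path by the pairs $(q(j),j)$ on it, and return to Step 2.

## 4. Validity of the algorithm

We show by induction that every Step 4 is a shift, that the pairs of $M$ are always tight, and that on each entry to Step 3:

(6a) the columns of $J$ are matched, $I=\{r\}\cup p(J)$, and $q(j)\in I$ for all $j$;

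(6b) $(q(j),j)$ is tight for $j\in J$;

(6c) for $j\notin J$ we have $v_j\leq m_j$, and $u_i+m_j\leq c_{ij}+w_j$ for all $i\in I$, with equality when $i=q(j)$.

*Step 2.* Every row that has previously been in $I$ is now matched, so $u_r=e$. Thus (6) holds, the inequality $v_j\leq m_j$ being Theorem 1(a).

*Steps 3 and 4.* Condition (6a) gives (4a), and in particular $J\neq N$. The $d_j$ are defined by (6c). For every $j\notin J$ let $m_j'=v_j+(d_j-\delta)$, so that
$$v_j\leq m_j',\qquad \delta+m_j'=m_j,\qquad m_k'=v_k .$$
By (2) and (6c), the values before Step 4 satisfy
$$(u_i+\delta)+v_j\;\leq\;(u_i+\delta)+m_j'\;=\;u_i+m_j\;\leq\;c_{ij}+w_j\qquad(i\in I,\ j\notin J).$$
Hence Step 4 is a shift, and after it (6c) holds with $m_j'$ in place of $m_j$. Taking $j=k$ shows that $(q(k),k)$ is now tight. A pair $(i,j)$ in $M$ or in (6b) has $i\in I$ exactly when $j\in J$, so it stays tight.

*Step 5.* By Theorem 1(a), $m_j''$ is defined. It satisfies $v_j\leq m_j''$ and $u_l+m_j''=c_{lj}+w_j$. So $m_j'$ meets the inequalities of (6c) for the old rows of $I$, and $m_j''$ meets them for the new row $l$. By (2) their minimum meets them for all these rows, and the update of $q(j)$ keeps the required equality. Conditions (6a) and (6b) persist because $l=p(k)$ and $(q(k),k)$ is tight.

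*Step 6.* For $j\in J$, the row $q(j)$ entered $I$ before $p(j)$ did. The path therefore visits successively earlier rows of $I$ and ends at $r$. Its two ends are unmatched and its pairs are tight. The new $M$ is thus a matching of tight pairs which covers $r$ and all the rows covered before. This completes the induction.

Each Step 6 enlarges $M$, so there are at most $n$ choices of $r$. Each Step 5 enlarges $J$, so Steps 3–5 are performed at most $n$ times for each $r$. Step 1 takes $O(n^2)$ operations and every other step takes $O(n)$. The output is a permutation whose pairs are all tight, and it is optimal by Theorem 1(b). We have proved:

**Theorem 2.** *For every $S$ satisfying (1a)–(1e) and every $n\times n$ cost matrix over $S$, Frieze's algorithm returns a permutation of least cost after $O(n^3)$ operations.*

Theorem 2 of [5] is the case in which $S$ is also weakly cancellative.
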